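# A Short Proof That Key-Interval A* Is Complete and Optimal on 4-Connected Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Key-Interval A* (KIA*) computes shortest paths on finite 4-connected grids with unit costs. Its original correctness proof tracks interval boundaries, rewrites paths, and treats completeness and optimality separately. A later version has a shorter proof, but for a modified algorithm. This paper gives a short, self-contained proof for the original algorithm, with all of its waypoint and pruning rules. Each search state is read as a Lipschitz function on the whole grid, and one extremal choice then yields both completeness and optimality. Without its two waypoint lemmas, the same argument proves both properties for the modified algorithm.

## Introduction

Optimal grid pathfinding becomes faster when a search state stands for many cells, but it also becomes harder to verify. The classical analysis of A* (Hart, Nilsson, and Raphael 1968) attaches one cost to each vertex, whereas such a state carries a cost for each of its cells. Pruning adds a further difficulty, since a rule that is safe alone may fail in combination with duplicate detection (Holte 2013).

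KIA* (Sui 2026a) searches over vertical runs of free cells and combines waypoint updates, backtracking pruning, and dominance pruning. Its original analysis uses a theorem on branching, four lemmas, and separate global arguments for completeness and optimality. A revised version (Sui 2026b) removes the waypoint rules and changes the backtracking rule. It proves the resulting algorithm correct from a lemma on monotone paths, a decomposition of shortest paths, exact propagation of cost profiles, consistency of the heuristic, and an invariant of the queue. That proof does not treat the original rules.

In this work, we extend the cost profile of a state from its interval to the whole grid, so that the triangle inequality carries cost bounds along any shortest path. The contributions are: (1) one geometric invariant that justifies the waypoint rules, the backtracking rule, and path construction; (2) a single argument for the completeness and optimality of the original KIA* on finite 4-connected unit-cost grids (Theorems 2 and 3 of Sui 2026a); and (3) the same conclusion for the modified algorithm. The argument inspects one graph edge after the search has stopped. It needs no decomposition of a whole path, exact propagation lemma, consistency, or queue invariant.

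Several ingredients are not new. Both algorithms and their cost profiles are Sui's, and Sui (2026b) identifies the router of Hetzel (1998) as a precursor of the profiles. U-shaped and staircase paths are standard tools for rectilinear shortest paths (see Wang 2017). The proof of Lemma 2 below is the turning argument of Sui (2026b, Lemma 1), sharpened by locating the row of the first turn so that it applies across key intervals. The extremal choice is a variant of the usual A* argument, which considers the furthest progress along an optimal path and is also used by Sui (2026b).

## Preliminaries and Notation

Let $V\subset\mathbb Z^2$ be a finite set of *free* cells. All other cells are *blocked*. A cell $v$ has column $v.x$ and row $v.y$, and rows are numbered downward. A path moves through free cells by horizontal and vertical steps of unit cost. A query consists of a start $s\in V$ and a target $t\in V$.

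We write $\mathcal C(a,b)$ for the shortest-path distance, possibly infinite, and $\mathcal C_M(a,b)$ for the Manhattan distance. Always $\mathcal C_M\le\mathcal C$. A path from $a$ to $b$ that is monotone in both coordinates has length $\mathcal C_M(a,b)$ and is therefore shortest.

## Preprocessing

**Definition 1 (Interval and Chain).** An *interval* is a maximal vertical run of free cells, and $I_v$ is the interval containing $v$. Two intervals are *neighbors* if they lie in adjacent columns and share a row. A *chain* is a sequence $(I_0,\dots,I_m)$, $m\ge0$, of successive neighbors that proceeds always rightward or always leftward. Its *inner* intervals are $I_1,\dots,I_{m-1}$.

### Key Point Extraction

KIA* assigns a trend to the top of each interval $I$. The trend is LEVEL if $I$ has no left neighbor. Otherwise, let $J$ be the topmost left neighbor. The trend is DOWN if $J$ starts above $I$, UP if $J$ starts below $I$, and that of $J$ if they start in the same row.

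The top cell of $I$ is a $\downarrow$ *key point* if the trend is DOWN and the topmost right neighbor starts above $I$. Exchanging top and bottom defines $\uparrow$ key points, which are bottom cells. Exchanging rows and columns defines $\rightarrow$ and $\leftarrow$ key points. We use only the following property of these labels.

**Lemma 1 (Wall).** *Consider a horizontal segment of free cells. Suppose that the cells directly above its two ends are free and that some cell directly above it is blocked. Then the segment has a $\downarrow$ key point strictly between its ends. The same holds with "below" and $\uparrow$, and for vertical segments with "left" and $\rightarrow$ or with "right" and $\leftarrow$.*

*Proof.* By symmetry, it suffices to prove the first statement. Shrink the segment to $(a,y),\dots,(b,y)$, with $b\ge a+2$, so that exactly its two ends have free cells above them. Let $J_x$ be the interval containing $(x,y)$. Then $J_a$ and $J_b$ start above row $y$. For $a<x<b$, the interval $J_x$ starts in row $y$, so $J_{x-1}$ and $J_{x+1}$ are its topmost neighbors. The trend is thus DOWN at $J_{a+1}$ and is inherited up to $J_{b-1}$, whose top cell is labeled $\downarrow$. ∎

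### Key Interval

An interval is *key* if it contains a key point. We call a chain a *link* if its inner intervals are non-key. The *edges* of the key-interval graph are the links from one key interval to another.

Take two consecutive neighbors on the same side of an interval $I$. Lemma 1 applies to the segment of $I$ from the bottom row of the upper neighbor to the top row of the lower one. Hence, for any two distinct neighbors on the same side, $I$ has a key point in a row strictly between them. KIA* stores one as their *transition vertex*. The choice does not matter here.

In particular, a non-key interval has at most one neighbor on each side. A connected component of non-key intervals is therefore a chain, with at most one adjacent key interval beyond each end. Adding these key intervals gives the *closure* of the component, which is a link.

**Definition 2 (Staircase and Clear Chain).** Let $(I_0,\dots,I_m)$ be a chain, $w\in I_0$, and $v\in I_m$. The *staircase* from $w$ to $v$ moves vertically in each $I_i$, $i<m$, to the nearest row shared with $I_{i+1}$ and crosses there. In $I_m$ it moves vertically to $v$. The chain is *clear for $w$* if no inner interval has a $\downarrow$ key point in a row below $w$ or an $\uparrow$ key point in a row above $w$.

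A link is clear for every cell of its first interval, and a prefix of a clear chain is clear.

**Lemma 2 (Staircase).** *Along a chain that is clear for $w$, the staircase from $w$ to any cell $v$ of the last interval has length $\mathcal C_M(w,v)$.*

*Proof.* Its columns are monotone. Suppose that its rows are not and, by symmetry, that its first vertical step is downward. Let the first upward step leave $(b,y)$, and let the preceding vertical step enter $(a,y)$. Then $y>w.y$, $a\ne b$, and the staircase follows row $y$ between these two cells, both of which have free cells above them. It descended to row $y$ only because the next interval starts in that row, so some cell directly above this segment is blocked. By Lemma 1, an inner interval has a $\downarrow$ key point in row $y$, and the chain is not clear. ∎

## Key-Interval A*

This section states the algorithm of Sui (2026a) and proves two facts about its expansion step.

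### Algorithm Description

A state $c$ has waypoints $s=w_1,\dots,w_n$, the last of which is denoted by $w_c$. We define its *profile* at every cell $v\in V$ by

$$
\Phi_c(v)=\sum_{i=1}^{n-1}\mathcal C_M(w_i,w_{i+1})+\mathcal C_M(w_c,v).
$$

By the triangle inequality,

$$
\Phi_c(u)\le\Phi_c(v)+\mathcal C(v,u)\qquad\text{for all }u,v\in V. \tag{1}
$$

A nonterminal state also has a key interval $c.K$, which it reaches along a link. Its incoming interval $N_{\rm in}$ is the next-to-last interval of that link, or $\bot$ if the link is a single interval. A terminal state represents a complete route. For convenience, we leave the final $t$ out of its waypoint list.

**Initialization.** If $I_s$ and $I_t$ belong to one closure, KIA* returns the staircase from $s$ to $t$ along the link between them in that closure. Otherwise, for $q\in\{s,t\}$, let $\mathcal K_q=\{I_q\}$ if $I_q$ is key. If it is not, let $\mathcal K_q$ consist of the key intervals in the closure of its component. Each member of $\mathcal K_q$ is joined to $I_q$ by an *access link*, which is $(I_q)$ in the first case and part of the closure in the second. For each $K\in\mathcal K_s$, the open list receives an initial state that has the single waypoint $s$ and reaches $K$ along its access link.

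Note that the first key interval met by a path from $s$ belongs to $\mathcal K_s$, and the last one met by a path to $t$ belongs to $\mathcal K_t$.

**Search.** KIA* repeatedly extracts an open state of minimum priority $f$, defined below. It expands the state if it is nonterminal and returns its path if it is terminal. It reports failure if the open list runs out.

### Node Expansion

Let $K=c.K$. If $K\in\mathcal K_t$, expansion tries only the access link from $K$ to $I_t$, which gives a terminal successor. Otherwise, it tries every edge leaving $K$, which gives a successor at the other end.

Let $N_{\rm out}$ be the second interval of the link being tried, or $\bot$ if there is none. The link is *skipped* if $N_{\rm out}=N_{\rm in}\ne\bot$. Otherwise, a successor is *generated*. It copies the waypoints of $c$ and appends a cell of $K$ by the first applicable rule, if any:

1. If $N_{\rm in}$ and $N_{\rm out}$ are neighbors on the same side of $K$, append their transition vertex.
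2. If $K$ has an $\uparrow$ key point in a row above $w_c$, append it.
3. If $K$ has a $\downarrow$ key point in a row below $w_c$, append it.

The *trail* of a state is the concatenation of the links traversed since its last waypoint was placed. It leads from the interval of $w_c$ to $c.K$, or to $I_t$ for a terminal state.

**Lemma 3 (Trail Invariant).** *The trail of every state $c$ is a chain that is clear for $w_c$. Consequently, $\mathcal C(s,u)\le\Phi_c(u)$ for every cell $u$ of the trail.*

*Proof.* If the state is initial or has just received a waypoint, its trail is a link. Otherwise, it is the parent's trail, clear by induction, joined at $K$ to a link. There is nothing to prove if either part is a single interval. In the remaining case, $N_{\rm in}$ and $N_{\rm out}$ lie on opposite sides of $K$, because the link was not skipped and Rule 1 did not apply. The new trail is thus a chain. Its only new inner key interval is $K$, and it is clear because Rules 2 and 3 did not apply.

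Each appended waypoint lies in the last interval of a trail that starts at the preceding waypoint. Lemma 2 therefore joins consecutive members of $w_1,\dots,w_n,u$ by staircases of total length $\Phi_c(u)$. ∎

**Lemma 4 (Lossless Expansion).** *Let a link be tried in the expansion of $c$, and let $v\in c.K$. Suppose that $N_{\rm out}=\bot$, or that $v$ is adjacent to a cell $u\in N_{\rm out}$ with $\mathcal C(s,u)\ge\Phi_c(v)$. Then a successor $c'$ is generated, and $\Phi_{c'}(v)=\Phi_c(v)$.*

*Proof.* If the link were skipped, $u$ would lie in the next-to-last interval of the trail, one column nearer to $w_c$ than $v$. Lemma 3 would give $\mathcal C(s,u)\le\Phi_c(u)=\Phi_c(v)-1$, contrary to the hypothesis.

An appended cell $p$ lies in the column of $v$, so the profile at $v$ is unchanged provided that $p.y$ is between $w_c.y$ and $v.y$. Under Rule 2, $p$ is the bottom cell of $c.K$, so $v.y\le p.y<w_c.y$. Rule 3 is symmetric. Under Rule 1, the staircase from $w_c$ to $v$ along the trail enters $c.K$ in a row of $N_{\rm in}$ and runs vertically to a row of $N_{\rm out}$. It thus passes through $p$, and it is monotone by Lemmas 2 and 3. ∎

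### State Dominance and Cost Evaluation

If $p$ is the cell of an interval $I$ nearest to a cell $w$, then

$$
\mathcal C_M(w,v)=\mathcal C_M(w,p)+\mathcal C_M(p,v)\qquad\text{for all }v\in I. \tag{2}
$$

For a nonterminal state $c$, let the *projection* $p_c$ be the cell of $c.K$ nearest to $w_c$. KIA* sets $g(c)=\Phi_c(p_c)$ and $f(c)=g(c)+\mathcal C_M(p_c,t)$. By (2), $\Phi_c(v)=g(c)+\mathcal C_M(p_c,v)$ on $c.K$, and hence

$$
f(c)\le\Phi_c(v)+\mathcal C(v,t)\qquad\text{for all }v\in c.K. \tag{3}
$$

A terminal state has $f(c)=\Phi_c(t)$. It always enters the open list and is never pruned.

A state $b$ *dominates* a state $c$ at the same key interval if $g(b)+\mathcal C_M(p_b,p_c)\le g(c)$. By the triangle inequality, this is equivalent to $\Phi_b\le\Phi_c$ on that interval.

A new nonterminal state is dropped if a retained state dominates it. Otherwise, it is retained, enters the open list, and displaces the retained states that it dominates. Expanded states remain retained until displaced. It will not matter whether displaced states leave the open list. Since dominance is reflexive and transitive, the following holds:

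**(D)** Once a nonterminal state has been generated, some retained state dominates it at all later times. This includes the initial states.

### Path Construction

For a terminal state $c$, KIA* joins consecutive members of $w_1,\dots,w_n,t$ by staircases. It uses a link when the two cells share an interval or a closure, and the recorded trail otherwise. All these chains are clear, so the result is a valid path of length $f(c)$.

Sui (2026a) writes the crossing rule as $r\mapsto\max\{r,\ell\}$ when the destination is not above the origin, where $r$ is the current row and $\ell$ is the top shared row. The other case is symmetric. This rule produces our staircase: by Lemma 2 the staircase never moves up in this case, so the nearest shared row is $\max\{r,\ell\}$.

## Theoretical Properties

**Theorem 1 (Completeness and Optimality).** *On every finite 4-connected grid with unit costs, for all $s,t\in V$ and any tie-breaking, KIA\* terminates. It returns a shortest path from $s$ to $t$ if a path exists, and it reports failure if none does.*

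*Proof.* A path returned without search is shortest by Lemma 2, so assume that the search runs. By (D), a new state is retained only if its $g$-value is below that of every earlier state with the same projection. There are finitely many projections and $g$ is a nonnegative integer, so the search terminates. Returned paths are valid, so failure is reported when $t$ is unreachable.

Let $L=\mathcal C(s,t)<\infty$, and suppose that no path of length $L$ is returned. The search then stops with an empty open list or by extracting a state with $f>L$. Therefore:

**(∗)** No terminal state with $f\le L$ was generated, and every state with $f\le L$ that is retained at the end has been expanded.

Call a state $c$ *good at* a cell $v$ if $\Phi_c(v)+\mathcal C(v,t)\le L$. By (1), a state that is good at $v$ is good all along every shortest path from $v$ to $t$.

*The extremal pair.* Consider the pairs $(c,v)$ in which $c$ is a generated nonterminal state that is good at $v\in c.K$. Such a pair exists. Indeed, a shortest path from $s$ to $t$ meets a key interval, since otherwise $I_s$ and $I_t$ would share a component. At its first cell $v$ in a key interval, an initial state has $\Phi_c(v)=\mathcal C_M(s,v)\le\mathcal C(s,v)$.

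Choose a pair with $\mathcal C(v,t)$ minimum, and put $K=c.K$. By (D), we may take $c$ to be retained at the end. By (3) and (∗), it has been expanded.

*The next link.* Let $\pi$ be a shortest path from $v$ to $t$. If $K\in\mathcal K_t$, take $\pi$ to be the staircase along the access link, as Lemma 2 permits. Since $c$ is good along $\pi$, minimality implies that $v$ is the only cell of $\pi$ in $K$. We select a link $\Gamma$ tried by the expansion and a cell $v'$ of $\pi$.

- If $K\in\mathcal K_t$, let $\Gamma$ be the access link and let $v'=t$.
- Otherwise, $\pi$ meets a key interval after $v$, because the last one it meets is in $\mathcal K_t$. Let $v'$ be the first such cell. Any cells strictly between $v$ and $v'$ lie in one non-key component, whose closure is an edge $\Gamma$ from $K$ to $I_{v'}$. If there are none, let $\Gamma=(K,I_{v'})$.

*The contradiction.* Either $N_{\rm out}=\bot$, or the second cell $u$ of $\pi$ lies in $N_{\rm out}$ and satisfies

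$$
\mathcal C(s,u)\ge L-\mathcal C(u,t)>L-\mathcal C(v,t)\ge\Phi_c(v).
$$

By Lemma 4, $\Gamma$ generates a successor $c'$ that is good at $v$, and hence at $v'$. If $K\in\mathcal K_t$, then $c'$ is terminal and $f(c')=\Phi_{c'}(t)\le L$, contrary to (∗). Otherwise, the pair $(c',v')$ contradicts minimality. ∎

### The Modified Algorithm

The algorithm of Sui (2026b) differs in the following respects.

- Key intervals are defined without trends. They are selected directly by the shrunken configuration in the proof of Lemma 1 and its symmetric forms, called *obstacle sides*. Taking the cells found in that proof as the key points, Lemma 1 holds by definition, and Lemma 2 follows as before.
- A state stores $p_c\in c.K$ and $g(c)$ in place of waypoints, with $f$ and dominance as above. An initial state takes the cell of $c.K$ nearest to $s$, at cost $\mathcal C_M(s,p_c)$. A successor $c'$ takes the cell of $c'.K$ nearest to $p_c$, at cost $g(c)+\mathcal C_M(p_c,p_{c'})$.
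- An edge is skipped when it ends at the key interval of the parent of $c$.
- The search stops on extracting a retained state with $c.K\in\mathcal K_t$. It joins $s$, the successive projections, and $t$ by staircases along the links used.
- No search is run if $I_s=I_t$, where the vertical path is returned. Failure is reported at once if no direct path was returned and $\mathcal K_s$ or $\mathcal K_t$ is empty.

Its proof needs neither Lemma 3 nor Lemma 4.

**Theorem 2 (Modified KIA\*).** *The statement of Theorem 1 also holds for the modified algorithm.*

*Proof.* An immediate failure is correct, since one endpoint then lies in a component with no outside neighbor and the other lies outside it. By Lemma 2, a direct path is shortest, and a path returned from a state $c$ has length $f(c)$.

Define $\Phi_c(v)=g(c)+\mathcal C_M(p_c,v)$ on all of $V$. Then (1), (3), (D), and termination hold as before. By (2), an initial profile equals $\mathcal C_M(s,\cdot)$ on its interval.

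Suppose that $L<\infty$ and that no path of length $L$ is returned. Choose the extremal pair $(c,v)$ as in Theorem 1. The state $c$ has been expanded, so $c.K\notin\mathcal K_t$, and the next link is an edge to an interval $I_{v'}$ with $c$ good at $v'$. If this edge generates $c'$, then $\Phi_{c'}(v')=\Phi_c(v')$ by (2). If it is skipped, the parent $b$ of $c$ is at $I_{v'}$, and $\Phi_b(v')\le\Phi_c(v')$ by the triangle inequality. Either way, a state at $I_{v'}$ is good at $v'$, contrary to minimality. ∎

## Conclusion and Future Work

We proved that both versions of KIA* are complete and optimal on finite 4-connected unit-cost grids. Clear chains show that computed costs belong to actual paths, and profiles defined on the whole grid reduce the search analysis to one expansion.

Our termination argument gives only finiteness and does not replace the bound on the number of states that Sui (2026b) proves for the modified algorithm. Future work could examine 8-connected grids, where identity (2) fails for the octile distance and a different form of profile would be needed.
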